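# Warm Restart Can Select the Worst Grouping of Tasks in Bilevel Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Groups of related tasks can be learned by differentiating a validation error through a dual Bregman solver for trace norm regularization. The known guarantee concerns a solver started from zero, whereas the efficient version of the method uses warm restart. We show that, on a fixed train-validation split, longer inner loops do not repair this version unless they grow superexponentially. For every geometric growth rate, we construct a two-task problem on which all schedules growing at most that fast move from an open set near the best grouping to a global maximizer of the validation error, whatever the outer step-size. In a second example, subexponential schedules with small outer steps lose an arbitrarily large factor in validation error, from all but an arbitrarily small fraction of starting points. We also compute the limiting hypergradient of a general problem at groupings with full-rank solutions. Its bias is governed by the fraction of all inner steps that is not differentiated, and it vanishes when this fraction tends to zero.**

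## I. Introduction

Trace norm regularization encourages a collection of learning tasks to share a low dimensional representation [1]. When only some of the tasks are related, it is natural to penalize each group separately. Frecon, Salzo and Pontil [2] learn the groups by minimizing a validation error $\mathcal U(\theta)$ over soft assignments $\theta$ of tasks to groups. They replace the training problem by $Q$ steps of a smooth dual Bregman algorithm and differentiate through these steps. Their Theorem II.1 states that the inner iterates converge, and that global minimizers of the approximate problem approach those of $\mathcal U$ as $Q\to\infty$.

That theorem initializes the solver independently of $\theta$. The variant recommended in [2] uses *warm restart*: the solver resumes from its previous state, and only the new steps are differentiated. With $Q=1$, it is reported to be about a hundred times faster and also more accurate. It is therefore natural to ask whether the guarantee extends to warm restart, at least for large $Q$ or for numbers $Q_k$ of inner steps that grow with the outer iteration $k$. We answer in the negative, and show that the relevant quantity is

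$$\rho_k=\frac{Q_0+\dots+Q_{k-1}}{Q_0+\dots+Q_k},\tag{1}$$

the fraction of all inner steps that is not differentiated at iteration $k$.

**Related Work.** Smooth Bregman solvers for nonsmooth lower-level problems were proposed in [3] and applied to group structures in [4]. The closest results to ours concern truncated differentiation of contractive solvers. For gradient descent on a strongly convex problem, Shaban et al. [5] show that the bias decays exponentially in $Q$. They also give an example in which one-step differentiation misses all stationary points. Ji et al. [6] prove that a constant number of warm-started steps can leave a nonzero error, while a number logarithmic in the target accuracy suffices. Related bounds appear in [7], and Mehmood, Knoll and Ochs [8] show that the truncation induced by warm starting can reduce transient derivative errors. In these contractive settings, any schedule with $Q_k\to\infty$ removes the truncation bias. In our examples the training loss has condition number one, yet a single instance defeats every constant $Q$ and even exponentially growing schedules.

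Warm-started unrolling has been interpreted as a game between the two levels [9], [10]. The game that appears here is played among the tasks, and its equilibria are those of Wardrop [11], [12]. We use the known interpretation of dual Bregman iterations as averaging schemes [13], [14], and the Fenchel coupling of [15] as a Lyapunov function.

**Contributions and Outline.** All results concern a fixed train-validation split. They hold for a class of spectral kernels that includes the one in [2].

First, in Section II we compute the limiting hypergradient when the assignments converge to a point where all group matrices have full rank. It is exact if $\rho_k\to0$. If $\rho_k\to1$, as for constant or polynomial schedules, each task ignores its effect on the other tasks.

Second, in Section III-B we construct, for each $\rho\in(0,1/2]$, a two-task instance on which every schedule with $\rho_k\ge\rho$ for $k\ge1$ ends at a global maximizer of $\mathcal U$. This holds for an open set of starting points near the minimizer, every outer step-size, and both momentum rules of [2]. From the same points, sufficiently fast schedules end at the minimizer.

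Third, in Section III-C we show that, when $\rho_k\to1$ and the outer step-size is small, the validation error of the output can exceed the optimum by any prescribed factor, from most starting points.

**Notations.** For matrices, $\|\cdot\|$, $\|\cdot\|_{\rm sp}$ and $\|\cdot\|_{\rm tr}$ are the Frobenius, spectral and trace norms. For linear maps between matrix spaces, $\|\cdot\|$ is the operator norm. We write $\nabla\psi(V)[E]$ for the derivative of $\psi$ at $V$ in direction $E$, and $\operatorname{Rot}(\varphi)$ for the planar rotation by $\varphi$.

## II. Warm Restart in Bilevel Task Grouping

We first state the problem and the algorithm. We then estimate the smooth proximity operator at large arguments and derive the limit of the hypergradient.

### A. Bilevel framework

There are $T$ tasks, $P$ features and $L$ groups. Let

$$\Theta=\Big\{[\theta_1\cdots\theta_L]\in[0,1]^{T\times L}\ \Big|\ \sum_l\theta_l=\mathbf 1_T\Big\},\qquad D_l=\operatorname{diag}(\theta_l).$$

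For $W=[w_1\cdots w_T]\in\mathbb R^{P\times T}$, set $A_\theta W=(WD_l)_{l\le L}$, so that $A_\theta^*U=\sum_lU_lD_l$.

**Problem II.1** (Bilevel problem [2])**.** *Minimize $\mathcal U(\theta)=C(\hat W(\theta))$ over $\Theta$, where $C(W)=\frac12\sum_t\|y_t^{\rm val}-X_t^{\rm val}w_t\|^2$ and $\hat W(\theta)$ minimizes $f(W)+g(A_\theta W)$, with $\epsilon,\lambda>0$ and*

$$f(W)=\frac12\sum_t\|y_t-X_tw_t\|^2+\frac\epsilon2\|W\|^2,\qquad g(S)=\lambda\sum_l\|S_l\|_{\rm tr}.$$

We denote by $Y$ the minimizer of $f$ and by $F\succeq\epsilon I$ its Hessian, which acts separately on each column.

**Definition II.1** (Admissible kernel)**.** Let $h\colon\mathbb R\to\mathbb R$ be odd, $C^1$, strictly increasing and concave on $[0,\infty)$, with $h(s)\to\lambda$ as $s\to\infty$. Set $\Phi^*(V)=\sum_{l,i}\int_0^{\sigma_i(V_l)}h$. Its gradient is $\Psi(V)=(\psi(V_l))_l$, where $\psi$ applies $h$ to the singular values.

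The kernel of [2] corresponds to $h(s)=\lambda s/\sqrt{1+s^2}$, and the Fermi–Dirac entropy to $h(s)=\lambda\tanh s$. In terms of the state $V$, whose dual variable is $U=\Psi(V)$, the inner iteration of [2] with step-size $\gamma>0$ reads

$$V\ \mapsto\ V+\gamma A_\theta\,\mathcal W(\theta,V),\qquad \mathcal W(\theta,V)=Y-F^{-1}A_\theta^*\Psi(V).\tag{2}$$

Let $N_k=Q_0+\dots+Q_{k-1}$, so that $\rho_k=N_k/N_{k+1}$.

> **Algorithm 1** Task grouping with warm restart
>
> **Require:** $\theta^0\in\Theta$, step-size $\alpha>0$, momentum $\beta_k\in[0,1]$, integers $Q_k\ge1$.
>
> Set $V_0=0$ and $\bar G_{-1}=0$. For $k=0,1,\dots$:
>
> 1. Let $C_k(\theta)=C(\mathcal W(\theta,V))$, where $V$ results from $Q_k$ steps of (2) with parameter $\theta$, started at the fixed state $V_{N_k}$.
> 2. Let $V_{N_k+1},\dots,V_{N_{k+1}}$ be the states obtained for $\theta=\theta^k$, and let $G_k=\nabla C_k(\theta^k)$.
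> 3. Set $\bar G_k=\beta_k\bar G_{k-1}+(1-\beta_k)G_k$ and $\theta^{k+1}=\operatorname{Proj}_\Theta(\theta^k-\alpha\bar G_k)$.

This is [2, Algorithm 2] with warm restart, a fixed split and a variable number of inner steps. The method called (CV+WR) there has $Q_k=1$ and $\beta_k=(k-1)/k$ for $k\ge1$. The other momentum rule in [2] is $\beta_k=0$. Both rules satisfy $\beta_1=0$ and $\sum_k(1-\beta_k)=\infty$.

We call a schedule *subexponential* if $\rho_k\to1$ and *superexponential* if $\rho_k\to0$. If $Q_k\le RQ_{k-1}$ for all $k\ge1$, then $\rho_k\ge1/(1+R)$ for all $k\ge1$.

### B. Saturation of the smooth proximity operator

We recall the derivative of a generalized matrix function [16]. Let $V=O_1\Sigma O_2^\top$ have singular values $\sigma_1\ge\dots\ge\sigma_r$, where $r=\min(P,T)$, and let $E_{ij}$ denote the matrix units. In the coordinates $E\mapsto O_1^\top EO_2$, the operator $\nabla\psi(V)$ has the following orthogonal eigenbasis.

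| Eigenvector | Eigenvalue |
|---|---|
| $E_{ii}$, $i\le r$ | $h'(\sigma_i)$ |
| $E_{ij}\pm E_{ji}$, $i<j\le r$ | $(h(\sigma_i)\mp h(\sigma_j))/(\sigma_i\mp\sigma_j)$ |
| $E_{ij}$, $\max(i,j)>r$ | $h(\sigma_m)/\sigma_m$, where $m=\min(i,j)$ |

Quotients with zero denominator are read as derivatives. All eigenvalues lie in $[0,h'(0)]$, so $\Phi^*$ is convex and $\Psi$ is $h'(0)$-Lipschitz.

On full-rank matrices, let $\pi=\nabla(\lambda\|\cdot\|_{\rm tr})$, which is $\lambda$ times the polar factor. The same table with $h\equiv\lambda$ describes $\nabla\pi$.

Define $\chi(s)=\lambda-h(s)+sh'(s)$ for $s\ge0$. By concavity, $\chi$ is nonincreasing, with $\chi(0)=\lambda$. Moreover $\chi(s)\to0$ as $s\to\infty$, because $sh'(s)\le2(h(s)-h(s/2))$.

**Lemma II.1** (Saturation)**.** *Let $V$ have full rank and smallest singular value $\sigma$. Then*

$$\|\psi(V)-\pi(V)\|_{\rm sp}\le\chi(\sigma),\qquad\|\nabla\psi(V)-\nabla\pi(V)\|\le\chi(\sigma)/\sigma.$$

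*If $P=T$, then also, for every $E$,*

$$\big\|(\nabla\psi(V)-\nabla\pi(V))[E]\,V^\top\big\|\le2\chi(\sigma)\|E\|,\qquad\big\|\nabla\pi(V)[E]\,V^\top\big\|\le2\lambda\|E\|.\tag{3}$$

*Proof.* The first bound follows from $\lambda-h\le\chi$. We now bound the eigenvalues of $\nabla\psi(V)-\nabla\pi(V)$ in absolute value. Those in the first and last rows of the table are at most $\chi(\sigma)/\sigma_i$ and $\chi(\sigma)/\sigma_m$.

On $E_{ij}+E_{ji}$, the eigenvalue is $\Delta=(h(\sigma_i)-h(\sigma_j))/(\sigma_i-\sigma_j)\le h'(\sigma_j)$. It satisfies

$$\sigma_i\Delta=h(\sigma_i)-h(\sigma_j)+\sigma_j\Delta\le\chi(\sigma).$$

On $E_{ij}-E_{ji}$, it is at most $2\chi(\sigma)/(\sigma_i+\sigma_j)$. This proves the second bound.

For (3), note that in these coordinates $\|XV^\top\|$ becomes $\|X\Sigma\|$. The subspaces $\operatorname{span}(E_{ij},E_{ji})$, $i\le j$, are mutually orthogonal. They are invariant under both derivatives and under right multiplication by $\Sigma$, which has norm $\sigma_i$ on each. The eigenvalue bounds above give the first inequality. The second follows because the nonzero eigenvalues of $\nabla\pi(V)$ are $2\lambda/(\sigma_i+\sigma_j)$. □

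### C. Limit of the hypergradient

Fix $\theta\in\Theta$ such that every $\hat W(\theta)D_l$ has rank $\min(P,T)$. Write $A=A_\theta$ and $\hat W=\hat W(\theta)$, and set

$$\hat U=\nabla g(A\hat W),\quad H=\nabla^2g(A\hat W),\quad B=AF^{-1}A^*H,\quad Z=F^{-1}\nabla C(\hat W).$$

A product of two positive semidefinite operators is diagonalizable with nonnegative eigenvalues [17, Corollary 7.6.2]. Hence $\tau^B$ is well defined and bounded for $\tau\in(0,1]$. For $\rho\in[0,1]$, define $\Gamma(\rho)\in\mathbb R^{T\times L}$ by

$$\langle\Gamma(\rho),\xi\rangle=-\Big\langle Z,\ A_\xi^*\hat U+A^*H\int_\rho^1\tau^Bv_\xi\,d\tau\Big\rangle,\qquad v_\xi=A_\xi\hat W-AF^{-1}A_\xi^*\hat U.\tag{4}$$

**Theorem II.1.** *Let $\theta$ be as above and let $\gamma h'(0)\|A\|^2\le\epsilon$. Run steps 1 and 2 of Algorithm 1 along any sequence $\theta^k\to\theta$ in $\Theta$, with any schedule. Then the primal iterates converge to $\hat W(\theta)$, and*

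$$G_k-\Gamma(\rho_k)\to0.$$

*Moreover, $\Gamma(0)=\nabla\mathcal U(\theta)$ and $\Gamma(1)_{tl}=-\langle z_t,\hat u_{l,t}\rangle$, where $z_t$ and $\hat u_{l,t}$ are the $t$-th columns of $Z$ and $\hat U_l$.*

*Proof.* Let $U_n=\Psi(V_n)$ and $W_n=\mathcal W(\theta,V_n)$. Both sequences are bounded, and $V_{n+1}-V_n=\gamma AW_n+o(1)$. Optimality gives $\hat W=Y-F^{-1}A^*\hat U$.

*Step 1: the state grows linearly.* By cocoercivity of $\Psi$,

$$\Delta_n:=\langle U_{n+1}-U_n,V_{n+1}-V_n\rangle\ge\|U_{n+1}-U_n\|^2/h'(0).$$

The function $\mathcal D(U)=f^*(-A^*U)$ has a $\|A\|^2/\epsilon$-Lipschitz gradient, and $\nabla\mathcal D(U_n)=-AW_n$. The descent lemma gives

$$\gamma\big(\mathcal D(U_{n+1})-\mathcal D(U_n)\big)\le-\Delta_n/2+o(1).$$

Hence $\sum_{n<N}\Delta_n=o(N)$.

Next, let $\mathcal E(V)=\Phi^*(V)-\langle\hat U,V\rangle$. We have $\langle U_n-\hat U,A\hat W\rangle\le0$ and $A^*(U_n-\hat U)=-F(W_n-\hat W)$. By convexity,

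$$\mathcal E(V_{n+1})-\mathcal E(V_n)\le\langle U_{n+1}-\hat U,V_{n+1}-V_n\rangle\le\Delta_n-\gamma\epsilon\|W_n-\hat W\|^2+o(1).$$

Since $V_N=O(N)$ and $\int_0^sh=\lambda s-o(s)$, we also have $\mathcal E(V_N)\ge\Phi^*(V_N)-g(V_N)\ge-o(N)$. Summing yields $\sum_{n<N}\|W_n-\hat W\|^2=o(N)$, and therefore $V_n/(\gamma n)\to A\hat W$.

Each block of this limit has full rank. Lemma II.1 and the homogeneity of $\pi$ then give

$$U_n\to\hat U,\qquad W_n\to\hat W,\qquad\gamma n\nabla\Psi(V_n)\to H.\tag{5}$$

*Step 2: the derivative of the state.* Fix $\xi$, and denote by a dot the derivative in direction $\xi$ during iteration $k$. Then $\dot V_{N_k}=0$. By (2) and (5), for $N_k\le n<N_{k+1}$,

$$\dot V_{n+1}=\Big(I-\frac{B+o(1)}n\Big)\dot V_n+\gamma\,(v_\xi+o(1)).$$

The errors tend to zero uniformly in $n$ as $k\to\infty$.

Use a Euclidean norm in an eigenbasis of $B$, for which $\|I-B/n\|\le1$ when $n$ is large. The function

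$$z(t)=\int_{N_k}^t(s/t)^Bv_\xi\,ds$$

satisfies $z(t)=O(t)$, $z'=v_\xi-Bz/t$ and $z''=O(1/t)$. Thus $z(n+1)=(I-B/n)z(n)+v_\xi+O(1/n)$.

Consequently, $\varepsilon_n=\|\dot V_n/\gamma-z(n)\|$ satisfies $\varepsilon_{N_k}=0$ and

$$\varepsilon_{n+1}\le(1+\delta_k/n)\,\varepsilon_n+\delta_k$$

for some $\delta_k\to0$. Once $\delta_k\le1/2$, induction gives $\varepsilon_n\le2\delta_kn$. We conclude that

$$\frac{\dot V_{N_{k+1}}}{\gamma N_{k+1}}=\int_{\rho_k}^1\tau^Bv_\xi\,d\tau+o(1).$$

The derivative of the output is $-F^{-1}(A_\xi^*U_n+A_{\theta^k}^*\nabla\Psi(V_n)[\dot V_n])$ at $n=N_{k+1}$. Together with (5), this proves $G_k-\Gamma(\rho_k)\to0$.

*Step 3: the endpoints.* Since $F+A^*HA$ is invertible, the implicit function theorem applies to the optimality condition. The derivatives $\dot W$ of $\hat W(\theta)$ and $\dot S$ of $A_\theta\hat W(\theta)$ satisfy

$$\dot W=-F^{-1}(A_\xi^*\hat U+A^*H\dot S),\qquad\dot S=v_\xi-B\dot S.$$

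Hence $\dot S=(I+B)^{-1}v_\xi=\int_0^1\tau^Bv_\xi\,d\tau$, which gives $\Gamma(0)=\nabla\mathcal U(\theta)$. The formula for $\Gamma(1)$ follows directly from (4). □

**Remark II.1** (Size of the bias)**.** By (4), the bias $\Gamma(\rho)-\nabla\mathcal U(\theta)$ is a linear combination of the powers $\rho^{1+\mu}$, where $\mu$ ranges over the eigenvalues of $B$. Unless it vanishes identically, it has exact order $\rho^{1+\mu}$ near zero for one such $\mu$. The decay is thus polynomial in the undifferentiated fraction of steps.

**Remark II.2** (Selfish tasks)**.** The vector $z_t$ is computed from the validation error of task $t$ alone. So $\Gamma(1)_{tl}$ omits the effect of the assignment of task $t$ on the validation errors of the other tasks. Suppose that Algorithm 1 converges to a point $\theta$ covered by Theorem II.1, with $\rho_k\to1$ and $\sum_k(1-\beta_k)=\infty$. Then $\theta=\operatorname{Proj}_\Theta(\theta-\alpha\Gamma(1))$. Equivalently, each task uses only groups that minimize its own cost $\Gamma(1)_{tl}$, which is the definition of a Wardrop equilibrium.

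## III. Two-Task Examples

We now show that this bias can reverse the outcome of the whole algorithm. In both examples, task 1 benefits from joining task 2, while task 2 benefits from being alone. Task 2 moves to a corner of $\Theta$, and task 1 follows it there. The proofs do not rely on Theorem II.1.

### A. Reduction to two coordinates

Fix $\lambda,\gamma>0$, $\epsilon\in(0,1)$ and an admissible kernel. Let $P=T=L=2$ and

$$Y=MY_0,\qquad Y_0=\begin{pmatrix}1&c\\c&1\end{pmatrix},\qquad0<c\le\tfrac12,\quad M\ge64\lambda.$$

Take $X_t=\sqrt{1-\epsilon}\,I$, and let $y_t$ be the $t$-th column of $Y/\sqrt{1-\epsilon}$. Then $f(W)=\frac12\|W-Y\|^2$ up to a constant, so $F=I$.

We identify $\theta$ with $(a,b)=(\theta_{11},\theta_{21})\in[0,1]^2$. The points $(0,1)$ and $(1,0)$ are the *separated* groupings, and $(0,0)$ and $(1,1)$ are the *merged* groupings.

Define the *drift* $d_k=-\nabla_{(a,b)}C_k(\theta^k)$, and let $\bar d_k=\beta_k\bar d_{k-1}+(1-\beta_k)d_k$ with $\bar d_{-1}=0$. Step 3 of Algorithm 1 adds $\frac\alpha2\bar d_k$ to $(a^k,b^k)$ and clips each coordinate to $[0,1]$.

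**Exact solutions.** By Moreau's identity, $R(\theta)=Y-\hat W(\theta)$ is the projection of $Y$ onto

$$\mathcal K_\theta=\{A_\theta^*U\mid\|U_l\|_{\rm sp}\le\lambda\text{ for all }l\}.$$

This set contains the spectral ball of radius $\lambda$, with equality at the merged groupings. It is contained in the set $\mathcal K$ of matrices whose columns have norm at most $\lambda$, with equality at the separated groupings. In particular,

$$R_{\rm mer}=\lambda I,\qquad R_{\rm sep}=\lambda Y_0/\sqrt{1+c^2}.\tag{6}$$

**Approximate solutions.** Write $C_k(\theta)=C(Y-R_k(\theta))$, where $Y-R_k(\theta)$ is the primal output in step 1. For $u\in\mathbb R^2$ with $|u|:=u_1+u_2>0$, let

$$x(u)=u_2/|u|,\qquad\varphi(u)=\arctan\big(c(1-2x(u))\big).$$

The history of group $l$ is $\nu_l^k=\sum_{j\le k}Q_j\theta_l^j$, with $\nu_l^{-1}=0$. At iteration $k$, let $x_l(\theta)$ and $\varphi_l(\theta)$ be the values of $x$ and $\varphi$ at $\nu_l^{k-1}+Q_k\theta_l$. Thus $x_l$ is the share of task 2 in the history of group $l$. Define

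$$\mathcal R_k(\theta)=\lambda\sum_l\operatorname{Rot}(\varphi_l(\theta))\,D_l.$$

**Lemma III.1** (Uniform approximation)**.** *Fix $c$ and $\eta>0$. As $M\to\infty$, the difference $R_k-\mathcal R_k$ and its derivative at $\theta^k$ tend to zero. The convergence is uniform over all $k$, all schedules, and all sequences $(\theta^j)$ in $\Theta$ such that the entries of $\theta^0$ are at least $\eta$.*

*Proof.* Every primal iterate belongs to $Y-\mathcal K$, and hence has norm at most $2M$. After at least one inner step, let $\Lambda_l$ be the sum of the matrices $D_l$ used in all steps so far. Summing (2) column by column gives

$$V_l=\gamma M\tilde Y_l\Lambda_l,\qquad\|\tilde Y_l-Y_0\|\le\sqrt2\,\lambda/M.$$

So $\tilde Y_l$ has positive diagonal, positive determinant and smallest singular value at least $1/4$. Since $\Lambda_l\succeq\eta I$, the smallest singular value of $V_l$ is at least $\gamma M\eta/4$.

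After $q\ge1$ steps of iteration $k$, we have $\Lambda_l\succeq qD_l$. Therefore, for every matrix $X$,

$$\|XD_l\|\le\frac1q\|X\Lambda_l\|\le\frac4{\gamma Mq}\|XV_l^\top\|.\tag{7}$$

Let $\|\xi\|\le1$ and $\Xi_l=\operatorname{diag}(\xi_l)$. Write the primal iterates of iteration $k$ as $Y-R^{(q)}$. Their derivatives in direction $\xi$ satisfy

$$\dot R^{(q)}=\sum_l\Big(\psi(V_l^{(q)})\Xi_l+\nabla\psi(V_l^{(q)})[\dot V_l^{(q)}]D_l\Big),$$

$$\dot V_l^{(q)}=\gamma\sum_{j<q}\Big((Y-R^{(j)})\Xi_l-\dot R^{(j)}D_l\Big).$$

By (3), $\|\nabla\psi(V)[E]V^\top\|\le4\lambda\|E\|$. Combining this with (7), we get $\|\dot R^{(0)}\|\le2\lambda$ and

$$\|\dot R^{(q)}\|\le2\lambda+\frac{32\lambda}M\Big(2M+\max_{j<q}\|\dot R^{(j)}\|\Big).$$

Induction gives $\|\dot R^{(q)}\|\le132\lambda$ for all $q$. Hence

$$\dot V_l^{(Q_k)}=\gamma MQ_k\big(Y_0\Xi_l+O(1/M)\big).$$

We now apply Lemma II.1 and (7) to replace $\psi$ by $\pi$, and to discard the $O(1/M)$ term. Put $m_l=\operatorname{tr}\Lambda_l$ and $S_l=\tilde Y_l\Lambda_l/m_l$. By homogeneity of $\pi$,

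$$R^{(Q_k)}=\sum_l\pi(S_l)D_l+o(1),$$

$$\dot R^{(Q_k)}=\sum_l\Big(\pi(S_l)\Xi_l+\nabla\pi(S_l)[Y_0\Xi_l]\,\frac{Q_kD_l}{m_l}\Big)+o(1).$$

The errors are $O(\chi(\gamma M\eta/4)+1/M)$.

For $2\times2$ matrices with positive determinant and positive trace,

$$\pi(S)=\lambda\operatorname{Rot}\Big(\arctan\frac{S_{21}-S_{12}}{S_{11}+S_{22}}\Big).$$

The right-hand side is smooth on the whole half-space of positive trace. The matrices $Y_0\Lambda_l/m_l$ have trace one and lie in a fixed compact set, and $\|Q_kD_l/m_l\|\le1$. Replacing $\tilde Y_l$ by $Y_0$ therefore costs $O(1/M)$. Since $\Lambda_l=\operatorname{diag}(\nu_l^k)$, the resulting expressions are $\mathcal R_k$ and its derivative. □

We next expand $\mathcal R_k$ for small $c$. The quantities

$$e_1(\theta)=\sum_l\theta_{1l}\,x_l(\theta),\qquad e_2(\theta)=\sum_l\theta_{2l}\,(1-x_l(\theta))$$

lie in $[0,1]$ and measure how much each task is exposed to the other. From now on, $x_l$ and $e_t$ without an argument are evaluated at $\theta^k$. Set

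$$\tau_{tl}=\frac{Q_k\theta^k_{tl}}{|\nu_l^k|},\qquad r_l=\frac{|\nu_l^{k-1}|}{|\nu_l^k|}=1-\tau_{1l}-\tau_{2l}.$$

Direct differentiation at $\theta^k$ gives

$$\begin{aligned}\partial_{\theta_{1l}}e_1&=(1-\tau_{1l})x_l,&\partial_{\theta_{2l}}e_1&=\tau_{1l}(1-x_l),\\ \partial_{\theta_{1l}}e_2&=\tau_{2l}x_l,&\partial_{\theta_{2l}}e_2&=(1-\tau_{2l})(1-x_l).\end{aligned}\tag{8}$$

Let $J=\operatorname{Rot}(\pi/2)$. Using $\sin\varphi_l=c(1-2x_l)\cos\varphi_l$, we obtain the exact identity

$$\langle JY_0,\mathcal R_k(\theta)\rangle=2\lambda c\sum_l\cos\varphi_l(\theta)\,\big[\theta_{2l}(1-x_l(\theta))-\theta_{1l}x_l(\theta)\big].\tag{9}$$

As a function of $x_l\in[0,1]$, we have $\cos\varphi_l=1+O(c^2)$ in the $C^1$ norm. Also $\theta^k_{tl}\|\nabla x_l\|\le\tau_{tl}\le1$. Consequently, on $\Theta$,

$$\begin{aligned}\langle JY_0,\mathcal R_k\rangle&=2\lambda c\,(e_2-e_1+O(c^2)),\\(\mathcal R_k)_{21}&=\lambda c\,(1-2e_1+O(c^2)),\\(\mathcal R_k)_{12}&=\lambda c\,(1-2e_2+O(c^2)).\end{aligned}\tag{10}$$

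These expansions hold for the values and the $(a,b)$-derivatives at $\theta^k$, with absolute constants. Likewise, $\mathcal R_k$ and its derivative at $\theta^k$ are $O(\lambda)$.

Both examples use the invariance of a triangle. For $\kappa\in(0,1)$, let

$$\mathcal T_\kappa=\{(a,b)\in[0,1]^2\mid1-b\le\kappa(1-a)\}.$$

**Lemma III.2** (Invariant triangle)**.** *Suppose that $\theta^0,\dots,\theta^k\in\mathcal T_\kappa$. Then $x_1\ge1/2$ and $x_2\le\kappa/(1+\kappa)$. If also $\bar d_k=(u,v)$ with $u\ge0$ and $v\ge\kappa u$, then $\theta^{k+1}\in\mathcal T_\kappa$ and neither coordinate decreases.*

*Proof.* In $\mathcal T_\kappa$ we have $\theta_{21}\ge\theta_{11}$ and $\theta_{22}\le\kappa\theta_{12}$. Summing these inequalities over the history proves the first claim. The second follows from $(1-b-\frac\alpha2v)_+\le\kappa(1-a-\frac\alpha2u)_+$. □

### B. Convergence to the worst grouping

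For the first example, let $X_t^{\rm val}=I$ and take validation targets such that

$$C(W)=\tfrac12\big\|W-(1-\zeta)Y-sJY\big\|^2,\qquad s>0,\quad0<\zeta<1.\tag{11}$$

The rotation parameter $s$ will change $\mathcal U$ only by a constant, yet it will determine the output of the algorithm.

**Theorem III.1.** *Let $\rho\in(0,1/2]$, $\eta\in(0,\rho/12)$ and $s>0$. There exist $c,\zeta,M$ and $\rho'>0$ such that the instance (11) has the following properties.*

*(i) The separated groupings minimize $\mathcal U$ over $\Theta$, and the merged groupings maximize it. The two values differ by $2\zeta\lambda M(\sqrt{1+c^2}-1)>0$.*

*Run Algorithm 1 with any $\alpha>0$, any momentum with $\beta_1=0$, and any starting point satisfying*

$$\eta\le a^0\le1/10,\qquad\eta\le1-b^0\le\rho/12.$$

*(ii) If $\rho_k\ge\rho$ for all $k\ge1$, then $\theta^k$ equals the maximizer $(1,1)$ for all large $k$.*

*(iii) If $\rho_k\le\rho'$ for all $k$, then $\theta^k$ equals the minimizer $(0,1)$ for all large $k$.*

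*Proof.* We choose $c$, $\zeta$, $\rho'$ and $M$, in this order. Below, $o(1)$ refers to $M\to\infty$ and is uniform as in Lemma III.1.

*Step 1: the exact objective.* The set $\mathcal K_\theta$ is invariant under left rotations, so $\operatorname{dist}^2(\operatorname{Rot}(t)Y,\mathcal K_\theta)$ is constant in $t$. Differentiating at zero gives $\langle JY,Y-R(\theta)\rangle=0$. Since $\langle JY,Y\rangle=0$, it follows that

$$\mathcal U(\theta)=\tfrac12\|\zeta Y-R(\theta)\|^2+\tfrac12s^2\|Y\|^2.$$

If $\zeta M\ge\lambda$, then $R_{\rm sep}$ is the projection of $\zeta Y$ onto $\mathcal K$. Hence separation is optimal. On the other hand,

$$\|\zeta Y-R\|^2=\zeta\|Y-R\|^2+(1-\zeta)\|R\|^2-\zeta(1-\zeta)\|Y\|^2.$$

The merged groupings maximize $\|Y-R(\theta)\|$, because they have the smallest set $\mathcal K_\theta$. They also maximize $\|R(\theta)\|$, because $\|R\|^2\le2\lambda^2$ on $\mathcal K$. The difference of the two values follows from (6). This proves (i).

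*Step 2: the drift.* We have $\nabla C(Y-R)=M(\zeta I-sJ)Y_0-R$. Lemma III.1 gives

$$d_k/M=\nabla_{(a,b)}\big\langle(\zeta I-sJ)Y_0,\mathcal R_k\big\rangle+o(1).\tag{12}$$

By (8) and (10),

$$\frac{d_k}{2\lambda csM}=\Big(r_1x_1-r_2x_2,\ \ r_2(1-x_2)-r_1(1-x_1)\Big)+O\Big(c^2+\frac\zeta{cs}\Big)+o(1).\tag{13}$$

Choose $c$ and then $\zeta$ so that, for large $M$, the total error in each coordinate is at most $\rho/50$.

*Step 3: fast schedules.* Consider first the case $\nu_l^{k-1}=0$. Then (9) vanishes identically, and $\langle Y_0,\mathcal R_k\rangle=\lambda(\ell(\theta_1)+\ell(\theta_2))$, where

$$\ell(u)=\sqrt{(u_1+u_2)^2+c^2(u_1-u_2)^2}.$$

The partial derivatives of $\ell$ are $\cos\varphi(u)+c\sin\varphi(u)$ and $\cos\varphi(u)-c\sin\varphi(u)$. On $[-\arctan c,\arctan c]$, the first is strictly increasing in $\varphi$ and the second is strictly decreasing.

When $a<b$, we have $\varphi(\theta_1)<0<\varphi(\theta_2)$. The leading term of (12) then has a negative first coordinate and a positive second coordinate.

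In general, this leading term is a continuous function of $\theta^k$ and of the vectors $\nu_l^{k-1}/Q_k$, whose entries are at most $\rho_k/(1-\rho_k)$. By compactness, there are $\rho',c_0>0$ such that, for all large $M$,

$$b^k-a^k\ge\tfrac12\ \text{ and }\ \rho_k\le\rho'\quad\Longrightarrow\quad d_k\in(-\infty,-c_0M]\times[c_0M,\infty).\tag{14}$$

Fix such an $M$. Since $\beta_1=0$, the vector $\bar d_k$ is a convex combination of $d_1,\dots,d_k$ for $k\ge1$. Under the assumption of (iii), induction shows that $a^k$ never increases and $b^k$ never decreases. From $k=1$ on, each moves by at least $\alpha c_0M/2$ per iteration until it is clipped. This proves (iii).

*Step 4: geometric or slower schedules.* Since $\rho_0=0$, (14) gives $a^1\le a^0$ and $b^1\ge b^0$ for every schedule. Let $\kappa=\rho/10$. Then $\theta^0,\theta^1\in\mathcal T_\kappa$, and $|\theta_l^j|\in[9/10,11/10]$ for $j=0,1$ and both groups.

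Let $k\ge1$. Suppose that $\theta^0,\dots,\theta^k\in\mathcal T_\kappa$ and that both coordinates are nondecreasing from index $1$ to index $k$. For all $j<k$, we then have

$$|\theta_1^k|\ge\tfrac9{11}|\theta_1^j|,\qquad|\theta_2^k|\le\tfrac{11}9|\theta_2^j|,\qquad\tfrac9{10}\le|\theta_1^j|,\,|\theta_1^k|\le2.$$

Inserting these bounds into the definition of $r_l$ gives

$$\tfrac9{20}\rho_k\le r_1\le\tfrac{11}9\rho_k,\qquad\tfrac9{11}\rho_k\le r_2\le1.$$

By Lemma III.2, $x_1\ge1/2$ and $x_2\le\rho/10$. Hence

$$1\ge r_1x_1-r_2x_2\ge\Big(\frac9{40}-\frac1{10}\Big)\rho=\frac\rho8,$$

$$r_2(1-x_2)-r_1(1-x_1)\ge\Big(\frac{81}{110}-\frac{11}{18}\Big)\rho_k\ge\frac\rho8.$$

By (13), the normalized drift $d_k/(2\lambda csM)$ lies in the convex set

$$[0.105\rho,\ 1.02]\times[0.105\rho,\infty).$$

The same holds for $d_1,\dots,d_{k-1}$, and hence for $\bar d_k$. Every point $(u,v)$ of this set satisfies $v\ge\kappa u$, so Lemma III.2 continues the induction. Both coordinates increase by a fixed positive amount per iteration until they reach $1$, where they remain. This proves (ii). □

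**Remark III.1.** With $\rho=1/2$, one instance covers every constant $Q$. With $\rho=1/(1+R)$ and $R\ge1$, one instance covers all schedules satisfying $Q_k\le RQ_{k-1}$. The validation targets are at relative distance $\sqrt{\zeta^2+s^2}$ from $Y$, which can be arbitrarily small.

The example also shows that the bias in Theorem II.1 is not always zero. Let $\gamma$ satisfy the condition of that theorem and keep $\theta^k=\theta^0$ fixed, so that $r_l=\rho_k$. By (13) and (14), $\Gamma(1)$ and $\nabla\mathcal U(\theta^0)$ give the $a$-derivative opposite signs.

### C. Unbounded loss from most starting points

In Theorem III.1, the loss is small compared with the constant part of $\mathcal U$, and the starting points lie near the optimum. For subexponential schedules and small outer steps, both restrictions can be removed. Let

$$\Theta_\eta=\{(a,b)\in[\eta,1-\eta]^2\ \mid\ |a-b|\ge\eta\},$$

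a subset of the unit square of area $(1-3\eta)^2$.

**Theorem III.2.** *Let $K\ge1$ and $\eta\in(0,1/4)$. There is an instance with $P=T=L=2$ such that $\mathcal U$ is positive at the merged groupings and at least $K\min_\Theta\mathcal U$ there, and such that the following holds. For every schedule with $\rho_k\to1$ and every momentum with $\sum_k(1-\beta_k)=\infty$, there is $\alpha_0>0$ for which Algorithm 1 is eventually constant at a merged grouping whenever $\alpha\le\alpha_0$ and $\theta^0\in\Theta_\eta$.*

*Proof.* Let $\omega=1/(24K)$. Define

$$\mathsf e_1(W)=\frac12+\frac{W_{21}-cM}{2\lambda c},\qquad\mathsf e_2(W)=\frac12+\frac{W_{12}-cM}{2\lambda c},$$

$$C(W)=\frac\omega2\big(\mathsf e_1(W)-2\big)^2+\frac12\big(\mathsf e_2(W)+3\omega\big)^2.$$

This is a least squares error with one validation example per task.

*Step 1: the ratio.* By (6), both $\mathsf e_t$ equal $1/2$ at a merged grouping, so $\mathcal U\ge1/8$ there. At a separated grouping, both lie in $[0,c^2/4]$. Taking $c^2\le4\omega$ gives $\mathcal U\le2\omega+8\omega^2\le3\omega=1/(8K)$ there.

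*Step 2: the drift.* By Lemma III.1 and (10), $\mathsf e_t(Y-R_k)$ equals $e_t$ up to $O(c^2)+o(1)$, and the same holds for the derivatives at $\theta^k$. Put

$$p_1=\omega(2-e_1)\in[\omega,2\omega],\qquad p_2=e_2+3\omega\in[3\omega,2].$$

Then (8) gives

$$d_k=(x_1-x_2)\,(p_1,p_2)+O\big(\max_l(1-r_l)\big)+O(c^2)+o(1).\tag{15}$$

We measure drifts in the maximum norm. Let $\kappa=1-\eta/2$ and $\delta=\omega\eta^2/64$. Choose $c$ and then $M$ so that the last two errors in (15) total at most $\delta/3$. This fixes the instance. All drifts are then bounded by an absolute constant $c_1$.

Consider the convex set $\mathcal C=\{(u,v)\mid v\ge u\ge\omega\eta/8\}$. Every point $(u,v)$ within distance $\delta$ of $\mathcal C$ satisfies

$$u\ge\omega\eta/16,\qquad v\ge\kappa u,\tag{16}$$

because $(1-\kappa)\omega\eta/8=4\delta$.

*Step 3: the initial phase.* Choose $k_0\ge1$ such that, for $k\ge k_0$, the first error in (15) is at most $\delta/3$ whenever

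$$\max_l(1-r_l)\le(2/\eta)(1-\rho_k).\tag{17}$$

Choose $k_1\ge k_0$ with $2c_1\prod_{j=k_0}^{k_1}\beta_j\le\delta/3$, and set $\alpha_0=\eta/(2c_1k_1)$.

By exchanging the group labels, we may assume $b^0-a^0\ge\eta$. Up to index $k_1$, each coordinate moves by at most $\eta/4$. Thus $\theta^j\in\mathcal T_\kappa$ and $|\theta_1^j|,|\theta_2^j|\ge\eta$ for all $j\le k_1$.

*Step 4: the induction.* Let $k\ge k_1$. Suppose that $\theta^0,\dots,\theta^k\in\mathcal T_\kappa$ and that both coordinates are nondecreasing from index $k_1$ to index $k$. After index $k_1$, the size $|\theta_1^j|$ does not decrease and $|\theta_2^j|$ does not increase. Hence

$$|\theta_l^j|\le(2/\eta)\,|\theta_l^i|\qquad\text{for }i\le j\le k.$$

Summing over $i$ with weights $Q_i$ shows that (17) holds at every index up to $k$.

At these indices, Lemma III.2 gives $x_1-x_2\ge\eta/8$, so the leading term of (15) belongs to $\mathcal C$. Therefore $d_{k_0},\dots,d_k$ are within $2\delta/3$ of $\mathcal C$. The earlier drifts have total weight at most $\prod_{j=k_0}^k\beta_j$ in $\bar d_k$, so $\bar d_k$ is within $\delta$ of $\mathcal C$.

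Now (16) and Lemma III.2 continue the induction. Both coordinates increase by a fixed positive amount per iteration until they reach $1$, where they remain. □

## IV. Conclusion

We studied whether the guarantee for bilevel task grouping in [2] extends to warm restart. At full-rank limits, the state of the Bregman solver grows linearly, so its derivative depends on a fixed proportion of its whole history. Superexponential schedules recover the exact hypergradient there. No geometric growth rate suffices in general, since for each rate the algorithm can end at the worst grouping on a problem with two tasks.

These are worst-case results and do not contradict the experiments of [2]. They do not cover random resampling of the split, and Theorem II.1 does not cover rank-deficient limits. It would be useful to determine whether rescaling the state at each restart gives a consistent method at a comparable cost.
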